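# Quasi-Variational Problems without Compactness in Banach Spaces: A Solvability Criterion and a Renorming Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty closed convex set and $m$ a contraction in a Hilbert space. Then exactly one point $x$ is the projection of a given vector onto $m(x)+S$. We determine what remains of this fact for generalised projections in Banach spaces. In a reflexive space whose norm and dual norm are locally uniformly convex, all such problems with sufficiently small Lipschitz constant are solvable if and only if the norm has Kalton's property (L) up to a constant. The usual norm of $L^p[0,1]$, $1<p<\infty$, $p\ne2$, fails this condition. Our main theorem is that every separable reflexive space can be renormed to satisfy it with a constant arbitrarily close to $1$. If the space is also superreflexive, the new norm can have moduli of convexity and smoothness of power type. Separability cannot be omitted, and uniqueness forces the space to be isomorphic to a Hilbert space. For the new norms we also treat V-prox-regular moving sets. Under explicit smallness conditions on the operator, the motion and the nonconvexity, we prove existence of solutions and subsequential norm convergence of an implicit scheme.

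## 1. Introduction

Throughout, $X$ is a nonzero real Banach space with dual $X^*$ and normalised duality mapping $J$. Given $T:X\to X^*$ and $C:X\rightrightarrows X$ with nonempty closed values, Bounkhel and Bounekhel [1] study the problem

$$\text{Find }\bar x\in C(\bar x)\text{ such that }-T(\bar x)\in N^\pi(C(\bar x);\bar x),\tag{NQVP}$$

where $N^\pi$ is the V-proximal normal cone. Write $\pi_S(f)$ for the set of minimisers of $\|\cdot\|^2-2\langle f,\cdot\rangle$ over $S$, the *generalised projection* of $f\in X^*$. The simplest instance of (NQVP) has $T=J-f$ and $C(x)=m(x)+S$, with $S$ nonempty, closed and convex and $m:X\to X$ Lipschitz. This is the model problem

$$\text{Find }\bar x\in X\text{ such that }\bar x\in\pi_{m(\bar x)+S}(f).\tag{MP}$$

Let $k(X)$ be the supremum of the $k>0$ such that (MP) is solvable for all $f$, all $S$ and all $k$-Lipschitz $m$. Put $k(X)=0$ if there is no such $k$. Taking $S=\{0\}$ and a nonzero translation $m$ shows that $k(X)\le1$.

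Earlier work falls into three groups.

(1) In Hilbert spaces, strongly monotone Lipschitz problems with slowly moving convex sets are uniquely solvable, with no compactness assumption. See Noor and Oettli [2], Nesterov and Scrimali [3] and Wachsmuth [4], and see [5] for prox-regular sets. In particular, $k(X)=1$.

(2) In Banach spaces, existence theorems usually rest on compactness, on Mosco continuity of $C$ along weakly convergent sequences, or on an order structure; see [6, 7]. Contraction arguments are available for special constraints, such as scalar dilations of a fixed set [8].

(3) Theorem 20 of [1] carries the contraction argument over to Banach spaces. It assumes both that a solution exists and that $J\circ\pi_{C(x)}$ satisfies a Lipschitz estimate.

Our objective is to decide in which Banach spaces a small Lipschitz constant can really replace compactness. Call a norm *regular* if the space is reflexive and both the norm and its dual are locally uniformly convex (LUR). Definition 3 introduces a constant $K(X)\in[1,\infty]$ which measures the failure of Kalton's property (L) [9]. We prove the following.

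(a) For regular norms, $k(X)$ is comparable to $1/K(X)$, with absolute constants. Thus $k(\ell^p)=1$ and $k(L^p[0,1])=0$ for $1<p<\infty$, $p\neq 2$ (Theorem 17).

(b) Every separable reflexive space has equivalent regular norms with $K(X)$, and hence $k(X)$, arbitrarily close to $1$. If the space is also superreflexive, these norms can be taken $p$-uniformly convex and $q$-uniformly smooth for some $p,q$ (Theorem 6). This is our main result.

(c) Some nonseparable superreflexive space has $k(X)=0$ in every equivalent norm. For regular norms, uniqueness in (MP) for small Lipschitz constants forces $X$ to be isomorphic to a Hilbert space (Propositions 12 and 13).

(d) For regular norms with $K(X)<\infty$, problem (NQVP) with V-prox-regular values is solvable under the smallness conditions of Theorem 15. No compactness is assumed, and neither of the two hypotheses in (3) is needed.

The closest precedents for (b) known to us are van Dulst's Opial renorming of separable spaces [10] and Kalton's renormings of Orlicz sequence spaces [9]. The latter suggested using the order of the coordinates. We also use the embedding theorem and the variation norms of Odell and Schlumprecht [11], and Asplund's averaging [12]. The new ingredients are the weighted norm (2) and a stability argument (Lemma 9) which makes that norm uniformly convex while almost preserving its asymptotic shape. The convex hull argument in Section 4 goes back to Mönch [13].

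## 2. Preliminaries

We refer to [14] for renorming theory. For a function $\Phi$ put
$$\Delta\Phi(x,y)=\Phi(x)+\Phi(y)-2\Phi\big(\tfrac{x+y}2\big).$$
Let $\Phi=\|\cdot\|^2$. The norm is LUR when $\Delta\Phi(x,y_n)\to0$ implies $y_n\to x$. We call it *power convex* if it is $p$-uniformly convex for some $p$. Equivalently, $\Delta\Phi(x,y)\ge c\|x-y\|^p$ on the unit ball for some $c,p>0$. A norm is $q$-uniformly smooth for some $q>1$ exactly when its dual is power convex.

For a regular norm, $J$ is a homeomorphism of $X$ onto $X^*$. As in [1], put
$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2,$$
$$W(x,y)=\tfrac12[V(Jx,y)+V(Jy,x)]=\langle Jx-Jy,x-y\rangle .$$
Then $W(x,y)\ge(\|x\|-\|y\|)^2$, and $W(x_n,x)\to0$ implies $x_n\to x$.

For $a\in S$, we have $a^*\in N^\pi(S;a)$ when $\langle a^*,s-a\rangle\le\sigma V(Ja,s)$ for some $\sigma>0$ and all $s\in S$ near $a$. In particular, $a\in\pi_S(f)$ implies $f-Ja\in N^\pi(S;a)$. The set $S$ is *V-uniformly prox-regular with ratio $r$* if, at every $a\in S$, the inequality holds with $\sigma=1/(2r)$ for all $s\in S$ and all normals with $\|a^*\|\le1$.

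The Hausdorff measure of noncompactness $\chi(E)$ is the infimum of the $c>0$ such that finitely many balls of radius $c$ cover $E$.

**Lemma 1.** *Let $E$ be a bounded subset of a reflexive space.*

1. *$\chi(\operatorname{conv}E)=\chi(E)$, and $\chi(F(E))\le L\chi(E)$ for every $L$-Lipschitz $F$ defined on the whole space.*
2. *If $\chi(E)>c$, then $E$ contains a sequence $z_n\rightharpoonup z$ with $\liminf\|z_n-z\|\ge c$.*
3. *If $z_n\in E$ and $v_n^*\rightharpoonup0$, then $\limsup|\langle v_n^*,z_n\rangle|\le\chi(E)\limsup\|v_n^*\|$.*
4. *Every sequence in $E$ has a subsequence with $\limsup_{n,l}\|z_n-z_l\|\le2\chi(E)$.*

*Proof.* Part 1 is standard [15]. Parts 3 and 4 follow by taking finite covers, with a diagonal argument for part 4. For part 2, no finite-dimensional subspace lies within distance $c$ of every point of $E$. So we can choose $z_n\in E$ at distance greater than $c$ from the span of its predecessors. Any weak cluster point lies in the closed span of the sequence, and the claim follows. □

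We use the following published results.

**Theorem 2.**

1. (Zippin [16]; Odell and Schlumprecht [11, Theorem 1.7 and Lemma 2.13]) *A separable reflexive space $X$ embeds isomorphically in a reflexive space $Z$ with a finite-dimensional decomposition. If $X$ is superreflexive, one can arrange that, for some finite $p,c$, all finite block sequences in $Z$ and in $Z^*$ satisfy $\sum\|z_j\|^p\le c\|\sum z_j\|^p$.*
2. (Pisier [17]) *A superreflexive space and its dual have equivalent power convex norms.*
3. (Lin and Sternfeld [18]) *A convex set in a normed space that is not totally bounded has a Lipschitz self-map $\varphi$ with $\inf_s\|\varphi(s)-s\|>0$.*
4. (Darbo; see [15]) *A continuous self-map $F$ of a nonempty bounded closed convex set in a Banach space has a fixed point if $\chi(F(E))\le q\chi(E)$ for some $q<1$ and all subsets $E$.*
5. (Stegall's principle; see [19]) *If $S$ is a nonempty closed subset of a reflexive space, then $\pi_S(f)\neq\emptyset$ for a dense set of $f$.*

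**Definition 3.** Let $K\ge1$. A norm is *$K$-round* if
$$\limsup_n\big(\|x+u_n\|-\|x+w_n\|\big)\le0\tag{1}$$
for every $x$ and all weakly null sequences with $K\|u_n\|\le\|w_n\|$ for all $n$. We write $K(X)$ for the infimum of such $K$, with $\inf\emptyset=\infty$.

The case $K=1$ is property (L) of [9].

**Example 4.** Let $1<p<\infty$.

(1) In $\ell^p$ we have $\|x+w_n\|^p=\|x\|^p+\|w_n\|^p+o(1)$ for weakly null $w_n$. Hence $K(\ell^p)=1$.

(2) In $L^p[0,1]$, let $r_n$ be the Rademacher functions and let $d_n=n^{1/p}1_{[0,1/n]}$. Both sequences are normalised and weakly null. For small $t>0$,
$$\|1+tr_n\|^p=1+\tfrac{p(p-1)}2t^2+O(t^4),\qquad\lim_n\|1+td_n\|^p=1+t^p .$$
Given $K$, take $t$ small. Then (1) fails for $u_n=tr_n$, $w_n=Ktd_n$ if $p>2$, and for $u_n=td_n$, $w_n=Ktr_n$ if $p<2$. Hence $K(L^p[0,1])=\infty$ for $p\ne2$.

Roundness gives an asymptotic form of $\delta$-monotonicity in the sense of Kovalev [20].

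**Lemma 5.** *Let the norm be regular and $K$-round, and put $\delta=(K+1)/(2K^2)$. Suppose $x_n=x+w_n$ and $Jx_n=x^*+w_n^*$, where $w_n$ and $w_n^*$ are weakly null. Then*
$$\liminf_n\big(\langle w_n^*,w_n\rangle-\delta\|w_n^*\|\|w_n\|\big)\ge0 .$$

*Proof.* We may pass to subsequences. Choose unit vectors norming $w_n^*$, and write them as $z+v_n$ with $v_n\rightharpoonup0$. Then $\langle w_n^*,v_n\rangle=\|w_n^*\|+o(1)$. By (1), $\|z-v_n/K\|\le1+o(1)$. The triangle inequality gives $\|v_n\|\le\gamma+o(1)$, where $\gamma=2K/(K+1)$. Put
$$u_n=\frac{\|w_n\|}{K\max(\gamma,\|v_n\|)}\,v_n .$$
Convexity and (1) give
$$2\langle Jx_n,u_n-w_n\rangle\le\|x+u_n\|^2-\|x+w_n\|^2\le o(1).$$
Hence $\langle w_n^*,w_n\rangle\ge\langle w_n^*,u_n\rangle-o(1)=\|w_n^*\|\|w_n\|/(K\gamma)-o(1)$, and $K\gamma=1/\delta$. □

## 3. Main Results

**Theorem 6.** *Let $X$ be separable and reflexive, and let $K>1$. Then $X$ has an equivalent regular $K$-round norm. If $X$ is also superreflexive, this norm can be chosen $p$-uniformly convex and $q$-uniformly smooth for some $1<q\le2\le p<\infty$.*

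Fix $\lambda>1$ with $\lambda^6\le K$, and embed $X$ in $Z$ as in Theorem 2(1). For an interval $I$ of positive integers, let $P_I$ be the corresponding projection of $Z$. Put $P_n=P_{(0,n]}$ and $Q_n=P_{(n,\infty)}$. Replacing the norm of $Z$ by $\sup_I\|P_Iz\|_Z$, we may assume that every $P_I$ is contractive.

A *partition* is a finite sequence of possibly empty intervals $I_j=(n_{j-1},n_j]$ with $0=n_0\le\dots\le n_{l-1}<n_l=\infty$. Define
$$|z|=\sup\Big\{\sum_j\lambda^{-j}\|P_{I_j}z\|_Z:\ (I_j)\text{ a partition}\Big\}.\tag{2}$$
This norm lies between $\lambda^{-1}\|\cdot\|_Z$ and $(\lambda-1)^{-1}\|\cdot\|_Z$, and every $P_I$ is contractive for it. We use the same symbols for the dual norm and the adjoint projections on $Z^*$.

Let $Y$ be $Z$ or $Z^*$. A function $F$ on $Y$ is *$L$-monotone at $n\geq0$* if
$$F(x+u)\le F(x+w)\quad\text{whenever }x\in P_nY,\ \ u,w\in Q_nY,\ \ L|u|\le|w|.$$
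The vectors $u$ and $w$ are always measured in $|\cdot|$. Thus the property is preserved by sums and by squaring nonnegative functions.

**Lemma 7.** *If an equivalent norm on $Y$ is $L$-monotone at $n$, so is its dual norm. The norms $|\cdot|$ on $Z$ and $Z^*$ are $\lambda$-monotone at every $n$.*

*Proof.* Let $F$ be such a norm, with dual norm $F^*$. Take $x^*\in P_nY^*$ and $u^*,w^*\in Q_nY^*$ with $L|u^*|\le|w^*|$. Given $x\in P_nY$ and $w\in Q_nY$, choose $u\in Q_nY$ with $L|u|\le|w|$ and $\langle w^*,u\rangle=|w^*||w|/L$. Then
$$\langle x^*+u^*,x+w\rangle\le\langle x^*+w^*,x+u\rangle\le F^*(x^*+w^*)F(x+w).$$
This proves the first assertion. It remains to prove the second on $Z$.

Let $x\in P_nZ$ and $u,w\in Q_nZ$ with $\lambda|u|\le|w|$. Take a partition, let $i$ be the first index with $n_i>n$, and put $b=\sum_{j\le i}\lambda^{-j}\|P_{I_j}x\|_Z$. Then
$$\sum_j\lambda^{-j}\|P_{I_j}(x+u)\|_Z\le b+\sum_{j\ge i}\lambda^{-j}\|P_{I_j}u\|_Z\le b+\lambda^{1-i}|u|\le b+\lambda^{-i}|w|.$$
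Now test $x+w$ on $I_1,\dots,I_{i-1},(n_{i-1},n]$, followed by the traces on $(n,\infty)$ of an arbitrary partition. This gives $b+\lambda^{-i}|w|\le|x+w|$. □

Adding a small uniformly convex term to (2) may destroy roundness at small scales. We will repair the damage by a correction of smaller order than the added term. The next lemma shows that such corrections preserve the gain in convexity.

Let $\Phi$ be the square of an equivalent norm. Say that $\Phi$ *contains* a function $\psi$ if there are $c,c'>0$, $0<b<a<1$, and nonnegative convex functions $\Phi_j$ such that
$$(1-c'b^j)\Phi\le\Phi_j+ca^j\psi\le(1+c'b^j)\Phi\qquad(j\ge1).\tag{3}$$
This relation passes to subspaces. If $\psi$ is constant on the cosets of a closed subspace, it also passes to the quotient, by taking infima over cosets.

**Lemma 8.** *Let $\Phi$ and $\psi$ be squares of equivalent norms, and suppose that $\Phi$ contains $\psi$. If $\psi^{1/2}$ is LUR or power convex, then $\Phi^{1/2}$ has the same property.*

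*Proof.* On a bounded set, (3) gives $\Delta\Phi\ge ca^j\Delta\psi-c''b^j$ for all $j$. Where $\Delta\psi>0$, take the least $j\geq1$ with $c''(b/a)^j\le c\Delta\psi/2$. This yields $\Delta\Phi\ge c'''(\Delta\psi)^{1+\nu}$, with $\nu=\log a/\log(b/a)$ and $c'''>0$. Both assertions follow. □

**Lemma 9.** *Suppose that $Y$ satisfies the block estimate of Theorem 2(1), and let $g$ be a continuous seminorm on $Y$. There is a squared norm $\Phi$ which is $\lambda^3$-monotone at every $n$, contains $g^2$, and satisfies $|\cdot|^2\le\Phi\le\lambda^3|\cdot|^2$.*

*Proof. Step 1: a superadditive function.* For $s\ge\max(p,2)$ put
$$H(z)=\sup\sum_j|P_{I_j}z|^s,\qquad M=H^{1/s},$$
where the supremum runs over partitions. Then $M$ is a norm. Since $|P_Iz|\le|z|$, the block estimate gives $|z|^s\le H(z)\le c_1|z|^s$ with $c_1$ independent of $s$. Fix $s$ so large that
$$c_1\le\lambda^s,\qquad c_1\lambda^{-2s}\le1-\lambda^{-1}.$$
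Then $|\cdot|\le M\le\lambda|\cdot|$. By the definition of $H$,
$$H(x+w)\ge H(x)+|w|^s\qquad(x\in P_nY,\ w\in Q_nY).\tag{4}$$

We claim that $H$ is $\lambda^2$-monotone at every $n$. Let $x\in P_nY$ and $u,w\in Q_nY$ with $\lambda^2|u|\le|w|$. Take a partition and let $i$ be the first index with $n_i>n$. Put $x'=P_{I_i}x$ and $b=\sum_{j<i}|P_{I_j}x|^s$. Lemma 7 and convexity give
$$|x'+P_{I_i}u|^s\le|x'+w/\lambda|^s\le\lambda^{-1}|x'+w|^s+(1-\lambda^{-1})|x'|^s .$$
Also $\sum_{j>i}|P_{I_j}u|^s\le c_1|u|^s\le(1-\lambda^{-1})|w|^s$. Therefore
$$\sum_j|P_{I_j}(x+u)|^s\le\lambda^{-1}\big[b+|x'+w|^s\big]+(1-\lambda^{-1})\big[b+|x'|^s+|w|^s\big].$$
Each bracket is at most $H(x+w)$, which proves the claim.

*Step 2: chains of moves.* A *move at $n$* replaces $z$ by $P_nz+u$, where $u\in Q_nY$ and $\lambda^3|u|\le|Q_nz|$. Write $z'\preceq z$ if $z'$ is obtained from $z$ by finitely many moves, possibly none. We show that, whatever the number of moves,
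$$z'\preceq z\quad\Longrightarrow\quad H(z)-H(z')\ge2^{-s}(1-\lambda^{-1})|z-z'|^s .\tag{5}$$

Let $z=z_0,\dots,z_l=z'$ be the chain, with $l\ge1$, and let $n$ be the least index at which a move is made. All the $z_j$ have the same projection $x=P_nz_j$. Put $e_j=H(z_j)-H(x)$. By Step 1 the $e_j$ are nonincreasing, and $e_j\ge|Q_nz_j|^s$ by (4). For a move at $n$ from $x+w$ to $x+u$, convexity and Step 1 give
$$H(x+u)-H(x)\le\lambda^{-1}[H(x+\lambda u)-H(x)]\le\lambda^{-1}[H(x+w)-H(x)].$$
Hence $e_l\le e_0/\lambda$, and so $H(z)-H(z')\ge(1-\lambda^{-1})e_0$. Since $|z-z'|\le|Q_nz|+|Q_nz'|\le2e_0^{1/s}$, we obtain (5).

*Step 3: the correction.* For $0<\eta\le1$ define
$$N_\eta=(M^2+\eta g^2)^{1/2},\qquad F_\eta(z)=\sup_{z'\preceq z}N_\eta(z').$$
By construction, $F_\eta$ is absolutely homogeneous and $\lambda^3$-monotone at every $n$.

Let $M(z)=1$ and $z'\preceq z$. Then $M(z')\le1$ and $1-M(z')^2\ge\frac2s(1-H(z'))$. By (5),
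$$N_\eta(z')^2-N_\eta(z)^2\le-c_2|z-z'|^s+c_3\eta|z-z'|\le c_4\eta^\sigma,\qquad\sigma=\frac s{s-1}>1,$$
with positive constants independent of $\eta$. By homogeneity,
$$0\le F_\eta^2-M^2-\eta g^2\le c_4\eta^\sigma M^2 .\tag{6}$$

Next we check that $F_\eta$ is a norm. If $N$ is a continuous seminorm, so is
$$z\mapsto\sup\{N(P_nz+u):u\in Q_nY,\ \lambda^3|u|\le|Q_nz|\}.$$
Indeed, for $z=z_1+z_2$, split $u$ in the proportion $|Q_nz_1|:|Q_nz_2|$ to get subadditivity. The function $F_\eta$ is the supremum of the seminorms obtained from $N_\eta$ by finitely many such operations. By (6), it is an equivalent norm.

Finally, put $\Phi=\sum_{j\ge1}2^{-j}F_{2^{-j}\eta}^2$. For small $\eta$, (6) gives $|\cdot|^2\le\Phi\le\lambda^3|\cdot|^2$. Applying (6) to the $j$th term alone gives (3) with $\psi=g^2$, $a=1/4$ and $b=2^{-1-\sigma}<a$. □

*Proof of Theorem 6.* In this proof, *good* means power convex if $X$ is superreflexive, and LUR otherwise. Call an equivalent norm on $Y$ *admissible* if it is a uniform limit on the unit ball of equivalent norms, each of which is $\lambda^3$-monotone at all sufficiently large $n$. By Lemma 7, the dual of an admissible norm is admissible.

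*Step 1: two norms.* We claim that there are admissible norms on $Z$ and on $Z^*$, lying between $|\cdot|$ and $\lambda^{3/2}|\cdot|$, such that the first restricts to a good norm on $X$ and the second induces a good quotient norm on $X^*=Z^*/X^\perp$.

In the superreflexive case, use Theorem 2(2) and Lemmas 8 and 9. On $Z$, let $g$ be a continuous seminorm extending a power convex norm of $X$; it exists by the Hahn–Banach theorem. On $Z^*$, let $g(z^*)$ be the value at $z^*|_X$ of a power convex norm of $X^*$.

In the general case, use on both spaces the Kadec-type squared norm
$$\Phi(z)=|z|^2+\eta\sum_{i\geq1}2^{-i}\big(|Q_iz|^2+\langle z_i^*,z\rangle^2\big).$$
Here $\eta>0$ is small and $(z_i^*)$ is a bounded separating sequence of finitely supported functionals. By Lemma 7, each partial sum is $\lambda$-monotone at all large $n$. If $\Delta\Phi(z,z_n)\to0$, then $z_n\rightharpoonup z$ and $|Q_iz_n|\to|Q_iz|$ for every $i$, so $z_n\to z$. Thus the norm is LUR. Its quotient norms are LUR too, since cosets have representatives of least norm. This proves the claim.

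Let $\varphi_0$ be the square of the first norm, restricted to $X$. Let $\psi_0$ be the square of the dual of the second norm, restricted to $X$. Write $\psi^\circ$ for the square of the norm dual to $\psi^{1/2}$. Then $\varphi_0$ and $\psi_0^\circ$ are squares of good norms, and
$$\lambda^{-3}|\cdot|^2\le\psi_0\le\varphi_0\le\lambda^3|\cdot|^2 .\tag{7}$$

*Step 2: a stable class.* Let $\mathcal R$ consist of the squares $\varphi$ of equivalent norms on $X$ such that
$$\limsup_n[\varphi(x+u_n)-\varphi(x+w_n)]\le0\tag{8}$$
for all $x$ and all weakly null sequences with $\lambda^3|u_n|\le|w_n|$. This class is closed under sums, positive multiples, and uniform convergence on the unit ball to a squared equivalent norm.

It contains $\varphi_0$ and $\psi_0$. To see this, it suffices to consider a squared norm on $Z$ that is $\lambda^3$-monotone at all large $i$. For such $i$ we have $P_iu_n\to0$ and $P_iw_n\to0$. So there are $t_n\in[0,1]$ with $\lambda^3|t_nQ_iu_n|\le|Q_iw_n|$ and $u_n-t_nQ_iu_n\to0$. This gives (8) with $P_ix$ in place of $x$. Now let $i\to\infty$.

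The class is also closed under the infimal convolution $(\varphi\,\square\,\psi)(x)=\min_y[\varphi(y)+\psi(x-y)]$. Indeed, any subsequence has a further subsequence along which the minimum at $x+w_n$ equals
$$\varphi(y+w_n')+\psi(x-y+w_n''),$$
where $w_n',w_n''$ are weakly null and $w_n'+w_n''=w_n$. Split $u_n=u_n'+u_n''$ in the proportion $|w_n'|:|w_n''|$. Then $\lambda^3|u_n'|\le|w_n'|$ and $\lambda^3|u_n''|\le|w_n''|$, so (8) applies to both terms.

*Step 3: averaging.* Following Asplund [12], set
$$\varphi_{j+1}=\tfrac12(\varphi_j+\psi_j),\qquad\psi_{j+1}=2(\varphi_j\,\square\,\psi_j),\qquad\text{so that}\quad\psi_{j+1}^\circ=\tfrac12(\varphi_j^\circ+\psi_j^\circ).$$
All these squared norms on $X$ belong to $\mathcal R$, and $\psi_j\le\psi_{j+1}\le\varphi_{j+1}\le\varphi_j$. If $\varphi_j\le(1+c)\psi_j$, then $\varphi_{j+1}\le(1+c/2)\psi_j$, and hence
$$\psi_{j+1}\ge2\Big(\varphi_{j+1}\,\square\,\frac{\varphi_{j+1}}{1+c/2}\Big)=\frac{\varphi_{j+1}}{1+c/4}.$$
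So both sequences converge, with relative error $O(4^{-j})$, to some $\Phi\in\mathcal R$. Their duals converge to $\Phi^\circ$ at the same rate.

The functions $\varphi_j-2^{-j}\varphi_0$ and $\psi_j^\circ-2^{-j}\psi_0^\circ$ are nonnegative and convex. Thus $\Phi$ contains $\varphi_0$ and $\Phi^\circ$ contains $\psi_0^\circ$. By Lemma 8, the norm $\|\cdot\|=\Phi^{1/2}$ and its dual are good. By (7), $\lambda^6\|u\|\le\|w\|$ implies $\lambda^3|u|\le|w|$. Hence this norm is $\lambda^6$-round. □

For the norms of Theorem 6, the number $\delta$ of Lemma 5 can be as close to $1$ as we wish. The next result says that, for a fixed convex set, the Lipschitz estimate postulated in [1] then holds modulo compact sets.

**Corollary 10.** *Let the norm be regular and $K$-round, let $S$ be nonempty, closed and convex, and let $\operatorname{proj}_S$ be the metric projection. For bounded $E^*\subset X^*$ and $E\subset X$,*
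$$\chi(J\pi_S(E^*))\le\delta^{-1}\chi(E^*),\qquad\chi\big((I-\operatorname{proj}_S)(E)\big)\le\delta^{-1}\chi(E).$$

*Proof.* Let $a_n=\pi_S(f_n)$ with $f_n\in E^*$, or let $a_n=x_n-\operatorname{proj}_Sx_n$ with $x_n\in E$. Pass to a subsequence with $a_n=a+w_n$ and $Ja_n=a^*+w_n^*$, where $w_n,w_n^*$ are weakly null and their norms tend to $A,B$. Since $J$ is a homeomorphism, $A=0$ if and only if $B=0$.

In the first case, $\langle f_n-Ja_n,w_n\rangle\ge0$ because $a\in S$. Lemmas 5 and 1(3) give $\delta AB\le\chi(E^*)A$. In the second case, we may assume $\operatorname{proj}_Sx_n\rightharpoonup s\in S$. Then $\langle Ja_n,x_n-a_n-s\rangle\ge0$ gives $\delta AB\le\chi(E)B$. Now apply Lemma 1(2). □

We next show that roundness is necessary for solvability.

**Theorem 11.** *There is an absolute constant $c_*\ge1$ with the following property. If $K\ge c_*$ and the norm of a reflexive space is not $K$-round, then (MP) has no solution for some $f$, some weakly compact convex $S$, and some $(c_*/K)$-Lipschitz $m$.*

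*Proof. Step 1: a test map.* There are absolute constants $d,N,\Lambda>0$ and a $\Lambda$-Lipschitz map $t=(t_j)_{j\ge0}:c_0\to\ell^1$ such that each $t(s)$ is a probability vector with at most $N$ nonzero entries and
$$\sup_{j\ge1}|t_j(s)-s_j|\ge d\qquad(s\in c_0).\tag{9}$$

To construct it, apply Theorem 2(3) to $\Sigma=\{s\in c_0:s_j\ge0,\ \sum s_j\le1\}$. We get a Lipschitz $\varphi:\Sigma\to\Sigma$ that moves every point by at least some $8d>0$. Let $\mu(s)$ be the least $\mu\ge0$ with $\sum(s_j-\mu)_+\le1$. This function is $1$-Lipschitz, so $Rs=((s_j-\mu(s))_+)_j$ is a $2$-Lipschitz retraction onto $\Sigma$. Since $R$ fixes $\varphi(Rs)$,
$$8d\le\|Rs-\varphi(Rs)\|_\infty\le2\|s-\varphi(Rs)\|_\infty .$$
Put $t_j(s)=(\varphi(Rs)_j-d)_+$ for $j\ge1$, and $t_0=1-\sum_{j\ge1}t_j$. Then (9) holds. At most $1+1/d$ entries are nonzero, so $t$ is Lipschitz into $\ell^1$.

Fix $\beta=8N/d$ and $\eta=\min\{d/4,\ 1/(2\beta+1)\}$. Take $c_*>\max\{1,\ 4\beta\Lambda,\ 16\beta/d\}$.

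*Step 2: almost biorthogonal sequences.* Let $x,u_n,w_n$ violate (1). Choose $f\in Jx$ and put $h(z)=V(f,x+z)$. This function is convex, continuous and nonnegative, and $h(0)=0$. After passing to a subsequence, there are $c,\omega>0$ with
$$h(w_n)<c<h(u_n),\qquad\|w_n\|\to\omega,\qquad\|u_n\|\le2\omega/K .$$

The closed convex set $\Omega=\{h\le c\}$ is a neighbourhood of $0$. By separation, there is a bounded sequence $u_n^*$ with $u_n^*\le1$ on $\Omega$ and $\langle u_n^*,u_n\rangle=1$. Also take unit functionals norming $w_n$, and subtract their weak limit along a subsequence. This gives $w_n^*\rightharpoonup0$ with $\|w_n^*\|\le2$ and $\langle w_n^*,w_n\rangle\to\omega$.

We may assume that $u_n^*$ converges weakly, and that its limit is smaller than $\eta/2$ in absolute value on all $u_n$ and $w_n$. An inductive choice of a further subsequence gives
$$|\langle u_j^*,u_n\rangle|,\ |\langle u_j^*,w_n\rangle|,\ \omega^{-1}|\langle w_j^*,w_n\rangle|\le\eta\quad(j\ne n),\qquad|\omega^{-1}\langle w_n^*,w_n\rangle-1|\le\eta .$$
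Keep the even terms of $(u_n,u_n^*)$ and the odd terms of $(w_n,w_n^*)$, and relabel both by $n\ge0$. Now $|\langle u_j^*,w_n\rangle|\le\eta$ also for $j=n$.

*Step 3: the data.* Define $U:X\to c_0$ by $Uz=(\omega^{-1}\langle w_j^*,z\rangle)_{j\ge1}$, so that $\|U\|\le2/\omega$. Put
$$S=\Big\{x+\sum_{n\ge0}s_n(w_n-\beta u_n):s_n\ge0,\ \sum s_n\le1\Big\},\qquad m(x+z)=\beta\sum_{n\ge0}t_n(Uz)u_n .$$
The set $S$ is convex. It is weakly compact because $w_n-\beta u_n\rightharpoonup0$. The Lipschitz constant of $m$ is at most $4\beta\Lambda/K\le c_*/K$.

Suppose that $x+z$ solves (MP), and write $t=t(Uz)$. For some $s$ as in the definition of $S$,
$$z=\sum s_nw_n+\beta\sum(t_n-s_n)u_n .\tag{10}$$
The choice $s=t$ gives the competitor $\sum t_nw_n\in\Omega$. By minimality, $z\in\Omega$. Applying $u_j^*$ to (10) yields
$$\beta(t_j-s_j)\le1+\eta+2\beta\eta\le2\qquad(j\geq0).$$
Since $\sum s_j\le\sum t_j$ and $t$ has at most $N$ nonzero entries,
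$$\sum(s_j-t_j)_+\le\sum(t_j-s_j)_+\le2N/\beta=d/4 .$$
Thus $|s_j-t_j|\le d/4$ for all $j$. Applying $U$ to (10) gives
$$\sup_{j\ge1}|(Uz)_j-s_j|\le\eta+8\beta/K<3d/4 .$$
These two estimates contradict (9) at the point $Uz$. □

The last two results of this section mark the limits of Theorem 6.

**Proposition 12.** *If $\Gamma$ has cardinality at least $\aleph_\omega$, then $X=\ell^2(\Gamma)\oplus\ell^4(\Gamma)$ has $K(X)=\infty$ and $k(X)=0$ in every equivalent norm.*

*Proof.* Suppose that an equivalent norm is $K$-round. Let $e_\gamma$ and $e'_\gamma$ be the unit vectors of the two summands. Choose $L$ with $K\|e_\gamma\|\le L\|e_\gamma'\|$ for all $\gamma$, and fix $n\ge2$. By (1), for each $x$ only finitely many $\gamma$ satisfy
$$\|x+e_\gamma\|>\|x+Le_\gamma'\|+1/n .$$
For a set $E\subset\Gamma$ with $n-1$ elements, let $F(E)$ be the union of these finite sets over all $x=\sum_{\alpha\in E}z_\alpha$ with $z_\alpha\in\{e_\alpha,Le'_\alpha\}$.

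Kuratowski's free set theorem [21] states that, for such a finite-valued $F$ and $|\Gamma|\ge\aleph_{n-1}$, there is an $n$-element set $E$ with $\gamma\notin F(E\setminus\{\gamma\})$ for every $\gamma\in E$. Replacing the vectors one at a time gives
$$\Big\|\sum_{\gamma\in E}e_\gamma\Big\|\le L\Big\|\sum_{\gamma\in E}e'_\gamma\Big\|+1 .$$
Hence $n^{1/2}=O(n^{1/4})$, a contradiction. Theorem 11 now gives $k(X)=0$. □

**Proposition 13.** *Let $X$ have a regular norm and not be isomorphic to a Hilbert space. For every $k>0$, some problem (MP) with $f=0$, a closed subspace $S$, and an affine $k$-Lipschitz $m$ has two distinct solutions. For another such $m$, the iteration $x_{n+1}=\pi_{m(x_n)+S}(0)$ has a cycle of length two.*

*Proof.* By the Lindenstrauss–Tzafriri theorem [22], $X$ has an uncomplemented closed subspace $S$. By a theorem of Lindenstrauss [23, Chapter 7], a reflexive subspace that is a Lipschitz retract is complemented. Therefore $v\mapsto\pi_{v+S}(0)=v-\operatorname{proj}_Sv$ is not Lipschitz.

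Choose $v_1,v_2$ whose images $a_1,a_2$ satisfy $\|v_1-v_2\|<k\|a_1-a_2\|$. A functional norming $a_2-a_1$ gives an affine $k$-Lipschitz map with $m(a_i)=v_i$. Then $a_1$ and $a_2$ solve (MP). Prescribing $m(a_1)=v_2$ and $m(a_2)=v_1$ instead gives the cycle. □

## 4. Convergence Analysis

### 4.1. Case 1: $C$ Has V-Prox-Regular Values

By Proposition 13, plain iteration cannot work in general. We use an implicit scheme which retains its previous outputs.

**Algorithm 14.** Let $\rho>0$.

(1) Choose $x_0\in X$ and put $D_0=\{x_0\}$.

(2) For $n\ge0$, find $x_n\in D_n$ and $a_n\in X$ such that
$$a_n\in\pi_{C(x_n)}(Ja_n-\rho Ta_n),\qquad x_n=\operatorname{proj}_{D_n}a_n,$$
and put $D_{n+1}=\operatorname{conv}(D_n\cup\{a_n\})$.

At each step, the parameter of the constraint ranges over a finite-dimensional polytope.

**Theorem 15.** *Let the norm of $X$ be regular and $K$-round, and put $\delta=(K+1)/(2K^2)$. Let $C$ have nonempty closed values, and put $G=J-\rho T$. Assume that*

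1. *$\|Gx-Gy\|\le\theta\|Jx-Jy\|$ for all $x,y\in X$;*
2. *either the values of $C$ are convex, in which case we set $r=\infty$ and $\tau=0$; or they are V-uniformly prox-regular with ratio $r<\infty$, and there is $\tau\in(0,1)$ such that, for all $x,y\in X$, every sequence $(b_n)$ minimising $V(Gy,\cdot)$ over $C(x)$ satisfies $\limsup\|Gy-Jb_n\|\le\tau r$;*
3. *there are a $k_0$-Lipschitz map $m:X\to X$ and $\ell\ge0$ such that*
$$\langle a^*-b^*,\,a-b-m(x)+m(y)\rangle\ge-\ell\|x-y\|\|a^*-b^*\|-\tfrac1rW(a,b)$$
*for all $x,y\in X$, $a\in C(x)$, $b\in C(y)$, and all $a^*\in N^\pi(C(x);a)$, $b^*\in N^\pi(C(y);b)$ of norm at most $1$;*
4. *the number $k=k_0+2\ell$ satisfies $\theta+(1+2\theta)k<(1-\tau)\delta$.*

*Then every step of Algorithm 14 can be carried out. For any choice of the steps, $(a_n)$ is relatively norm compact, $a_n-x_n\to0$, and every norm cluster point solves (NQVP). In particular, (NQVP) has a solution.*

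*Proof. Step 1: the projection.* Fix $x\in X$ and $y^*\in X^*$, and put $g=GJ^{-1}y^*$. We first show that $\pi_{C(x)}(g)\ne\emptyset$. For convex values this follows from reflexivity.

Otherwise, Theorem 2(5) gives $g_n\to g$ and $b_n\in\pi_{C(x)}(g_n)$. The sequence $(b_n)$ is bounded and minimising for $V(g,\cdot)$. Fix $\tau'\in(\tau,1)$. By assumption 2, eventually $\|g_n-Jb_n\|\le\tau'r$. Assumption 3 with $y=x$, applied to these normals divided by $\tau'r$, gives
$$(1-\tau')W(b_n,b_l)\le\langle g_n-g_l,b_n-b_l\rangle\to0 .$$
Pass to a subsequence with $b_n\rightharpoonup b$, $Jb_n\rightharpoonup j^*$ and $\|b_n\|\to c$. Letting $l\to\infty$ and then $n\to\infty$ gives $c^2=\langle j^*,b\rangle\le c\|b\|$. So $\|b_n\|\to\|b\|$. Since the norm is LUR, $b_n\to b$, and $b\in\pi_{C(x)}(g)$.

Now let $a\in\pi_{C(x)}(g)$ and $b\in\pi_{C(x')}(g')$, with $g,g'$ in the range of $G$. Put $a^*=g-Ja$ and $b^*=g'-Jb$. If $r<\infty$, these normals have norm at most $\tau r$. In both cases, rescaling assumption 3 gives
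$$\begin{aligned}(1-\tau)W(a,b)\le{}&\langle g-g',a-b\rangle-\langle a^*-b^*,m(x)-m(x')\rangle\\&+\ell\|x-x'\|\|a^*-b^*\|.\end{aligned}\tag{11}$$
In particular, $\pi_{C(x)}(GJ^{-1}y^*)$ is a single point. Denote it by $\Psi(x,y^*)$.

*Step 2: bounds.* Let $a=\Psi(x,y^*)$, and use (11) with $b=\Psi(0,0)$. If $\|x\|,\|y^*\|\le\|a\|$, we obtain
$$(1-\tau)\|a\|^2\le\big(\theta+(1+\theta)k\big)\|a\|^2+O(1+\|a\|).$$
By assumption 4 and $\delta\le1$, there is therefore $R\ge\|x_0\|$ such that
$$\|\Psi(x,y^*)\|\ge\max(\|x\|,\|y^*\|)\quad\Longrightarrow\quad\|\Psi(x,y^*)\|\le R .\tag{12}$$
Thus $\|\Psi(x,y^*)\|\le\max(R,\|x\|,\|y^*\|)$. Together with (11), this shows that $\Psi$ is continuous.

*Step 3: the asymptotic estimate.* Let $(z_n)$ and $(y_n^*)$ be bounded, with $\chi\{z_n\}\le\xi$ and $\chi\{y_n^*\}\le\zeta$. Put $b_n=\Psi(z_n,y_n^*)$ and $g_n=GJ^{-1}y_n^*$. Lemma 1(1) gives
$$\chi\{g_n\}\le\theta\zeta,\qquad\chi\{m(z_n)\}\le k_0\xi .$$

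Pass to a subsequence along which $b_n$, $Jb_n$, $g_n$ and $m(z_n)$ converge weakly. Denote their differences from their limits by $w_n$, $w_n^*$, $\gamma_n$ and $\mu_n$. We may assume that the norms and pairings of these differences converge. Put $A=\lim\|w_n\|$ and $B=\lim\|w_n^*\|$. As before, $A=0$ if and only if $B=0$. By Lemma 1(4), we may also assume
$$\limsup_{n,l}\|z_n-z_l\|\le2\xi,\qquad\limsup_{n,l}\|g_n-g_l\|\le2\theta\zeta .$$
In particular, $\lim\|\gamma_n\|\le2\theta\zeta$.

Apply (11) to $b_n$ and $b_l$. Let $l\to\infty$ and then $n\to\infty$, and divide by $2$. This gives
$$(1-\tau)\lim\langle w_n^*,w_n\rangle\le\lim\langle\gamma_n,w_n\rangle+\lim\langle w_n^*-\gamma_n,\mu_n\rangle+2\ell\xi(B+\theta\zeta).$$
By Lemma 1(3), the two limits on the right are at most $\theta\zeta A$ and $k_0\xi(B+2\theta\zeta)$. Lemma 5 then yields
$$(1-\tau)\delta AB\le\theta\zeta A+k\xi(B+2\theta\zeta).\tag{13}$$

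*Step 4: the algorithm is well defined.* Suppose that $D_n$ lies in the ball of radius $R$. By Step 2,
$$(x,y^*)\mapsto\big(\operatorname{proj}_{D_n}\Psi(x,y^*),\ J\Psi(x,y^*)\big)$$
is a continuous self-map of $D_n\times\{\|y^*\|\le R\}$. Give the product the maximum norm. Since $D_n$ is compact, (13) applies with $\xi=0$ and gives
$$B\le q_0\zeta,\qquad q_0=\frac{\theta}{(1-\tau)\delta}<1 .$$
By Lemma 1(2), the map multiplies $\chi$ by at most $q_0$. Theorem 2(4) provides a fixed point, and hence a pair $(x_n,a_n)$ as required.

Any such pair satisfies $a_n=\Psi(x_n,Ja_n)$. Since $\|x_n\|\le R$, (12) gives $\|a_n\|\le R$. So the induction continues.

*Step 5: convergence.* Put $\xi=\chi\{x_n\}$. Take any sequence of the pairs $(x_n,a_n)$. Along a subsequence, $Ja_n$ converges weakly and its distance from the limit tends to some $B$. We may therefore use (13) with $y_n^*=Ja_n$ and $\zeta=B$. We obtain
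$$A\le q\xi,\qquad q=\frac{(1+2\theta)k}{(1-\tau)\delta-\theta}<1 .$$
Lemma 1(2) gives $\chi\{a_n\}\le q\chi\{x_n\}$. On the other hand, $x_n\in\operatorname{conv}\{x_0,a_0,\dots,a_{n-1}\}$, so $\chi\{x_n\}\le\chi\{a_n\}$. Hence both numbers vanish.

Since $(a_n)$ is totally bounded,
$$\|a_n-x_n\|=\operatorname{dist}(a_n,D_n)\le\min_{j<n}\|a_n-a_j\|\to0 .$$
By continuity of $\Psi$, every cluster point $\bar x$ satisfies $\bar x=\Psi(\bar x,J\bar x)$. Therefore $\bar x\in C(\bar x)$ and $-\rho T\bar x=G\bar x-J\bar x\in N^\pi(C(\bar x);\bar x)$. □

**Remark 16.** Assumption 1 is the estimate that [1, (97)] derives from $J$-Lipschitz continuity and $J$-strong monotonicity. Assumption 2 keeps the points to be projected within the range of prox-regularity. For the unit sphere, $r=1$, and it says that $|\,\|Gy\|-1|\le\tau$.

Assumption 3 holds with $k=0$ for every constant V-uniformly prox-regular set. It holds with $\ell=0$ for translates $m(x)+S$ of a convex set. It also holds for balls with centre $m(x)$ and a positive $\ell$-Lipschitz radius.

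### 4.2. Case 2: $C(x)=m(x)+S$ and $T=J-f$

We can now answer the question raised in the introduction.

**Theorem 17.** *Let $c_*$ be the constant of Theorem 11.*

1. *For every regular norm,*
$$\frac1{2K(X)}+\frac1{2K(X)^2}\le k(X)\le\frac{c_*}{K(X)}.$$
*In particular, $k(X)>0$ if and only if the norm is $K$-round for some $K$.*
2. *For $1<p<\infty$, the usual norms satisfy $k(\ell^p)=1$, and $k(L^p[0,1])=0$ if $p\ne2$.*
3. *For a separable Banach space $X$, the following are equivalent:*
   - *(a) $X$ is reflexive;*
   - *(b) $k(X)>0$ for some equivalent norm;*
   - *(c) for every $\varepsilon>0$, $k(X)>1-\varepsilon$ for some equivalent regular norm.*

   *If $X$ is also superreflexive, the norms in (c) can be taken $p$-uniformly convex and $q$-uniformly smooth, with exponents depending on $X$ and $\varepsilon$.*

*Proof.* For the lower bound in part 1, apply Theorem 15 with $\rho=1$ and $\theta=\tau=\ell=0$, and let $K$ decrease to $K(X)$. The upper bound follows from Theorem 11 if $K(X)>c_*$, and from $k(X)\le1$ otherwise. Part 2 follows from part 1 and Example 4.

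In part 3, Theorem 6 and part 1 show that (a) implies (c), and they give the final assertion. Clearly (c) implies (b). If (b) holds, take $S=X$ and $m=0$. Then every $f\in X^*$ belongs to $Jx$ for some $x$, so it attains its norm. By James's theorem, $X$ is reflexive. □

**Remark 18.** In part 3, the mapping $J$, the projection $\pi$ and the Lipschitz constants all refer to the new norm. Part 2 shows that a change of norm cannot be avoided in general. We do not claim that a single norm achieves $k(X)=1$. Nor do we claim that Algorithm 14 converges as a whole sequence when there are several solutions.

## References

[1] M. Bounkhel and Dj. Bounekhel, "Iterative schemes for nonconvex quasi-variational problems with V-prox-regular data in Banach spaces," *Journal of Function Spaces*, vol. 2017, Article ID 8708065, 2017.

[2] M. A. Noor and W. Oettli, "On general nonlinear complementarity problems and quasi-equilibria," *Le Matematiche*, vol. 49, pp. 313–331, 1994.

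[3] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," *Discrete and Continuous Dynamical Systems*, vol. 31, pp. 1383–1396, 2011.

[4] G. Wachsmuth, "Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control," arXiv:1909.02934.

[5] M. Bounkhel, L. Tadj, and A. Hamdi, "Iterative schemes to solve nonconvex variational problems," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 4, article 14, 2003.

[6] C. Kanzow and D. Steck, "Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods," arXiv:1810.00406.

[7] J.-L. Menaldi and C. N. Rautenberg, "On some quasi-variational inequalities and other problems with moving sets," arXiv:2106.13665.

[8] J. F. Rodrigues and L. Santos, "Variational and quasi-variational inequalities with gradient type constraints," arXiv:1809.02059.

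[9] N. J. Kalton, "Extension of linear operators and Lipschitz maps into C(K)-spaces," *New York Journal of Mathematics*, vol. 13, pp. 317–381, 2007.

[10] D. van Dulst, "Equivalent norms and the fixed point property for nonexpansive mappings," *Journal of the London Mathematical Society*, vol. 25, pp. 139–144, 1982.

[11] E. Odell and Th. Schlumprecht, "A universal reflexive space for the class of uniformly convex Banach spaces," *Mathematische Annalen*, vol. 335, pp. 901–916, 2006; arXiv:math/0507509.

[12] E. Asplund, "Averaged norms," *Israel Journal of Mathematics*, vol. 5, pp. 227–233, 1967.

[13] H. Mönch, "Boundary value problems for nonlinear ordinary differential equations of second order in Banach spaces," *Nonlinear Analysis*, vol. 4, pp. 985–999, 1980.

[14] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[15] J. M. Ayerbe Toledano, T. Domínguez Benavides, and G. López Acedo, *Measures of Noncompactness in Metric Fixed Point Theory*, Birkhäuser, 1997.

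[16] M. Zippin, "Banach spaces with separable duals," *Transactions of the American Mathematical Society*, vol. 310, pp. 371–379, 1988.

[17] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

[18] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, pp. 633–639, 1985.

[19] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edition, Springer, 1993.

[20] L. V. Kovalev, "Quasiconformal geometry of monotone mappings," *Journal of the London Mathematical Society*, vol. 75, pp. 391–408, 2007.

[21] C. Kuratowski, "Sur une caractérisation des alephs," *Fundamenta Mathematicae*, vol. 38, pp. 14–17, 1951.

[22] J. Lindenstrauss and L. Tzafriri, "On the complemented subspaces problem," *Israel Journal of Mathematics*, vol. 9, pp. 263–269, 1971.

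[23] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.
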